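# Linear Programming Decoding of Single Parity-Check Product Codes at Fixed Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—For a fixed single parity-check (SPC) product code, linear programming (LP) decoding is known to approach maximum-likelihood (ML) decoding as the noise vanishes. We ask what happens when the channel is fixed and the number $d$ of dimensions grows. We consider binary memoryless symmetric channels whose log-likelihood ratio $\nu$ has a superexponentially decaying lower tail. For a fixed component length $n\ge3$, we prove that the ratio of the LP and ML word error probabilities tends to one if $\mathbb E\nu^+>(n-1)\mathbb E\nu^-$. If the inequality is reversed, the LP error probability tends to one, although ML decoding remains reliable. On the binary symmetric channel, the threshold is exactly $1/n$. For the binary symmetric and Gaussian channels, we also prove a transition from ML performance to failure for every sequence of component lengths $n_i\ge3$ with $\ln\ln n_i=o(i)$. This covers rates arbitrarily close to one. The proofs rest on new results about the fundamental cone. In particular, every minimal pseudocodeword that is not a multiple of a minimum-weight codeword has Gaussian pseudoweight at least $3/2$ times the minimum distance, and this constant is best possible.**

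***Index Terms*—Decoding threshold, fundamental cone, linear programming (LP) decoding, pseudoweight spectrum gap, single parity-check (SPC) product code.**

## I. Introduction

The linear programming (LP) decoder of [1] relaxes maximum-likelihood (ML) decoding by convexifying each parity check separately. Yang, Wang, and Feldman [2] gave a formulation whose size is linear in the check degrees, and applied it to single parity-check (SPC) product codes. They showed that a $d$-dimensional SPC product code has fractional distance equal to its minimum distance $2^d$. They concluded that its pseudoweight spectrum gap [3] is positive, so that LP decoding approaches ML decoding as the signal-to-noise ratio tends to infinity. The same conclusion is known for several codes from finite geometries [3]–[5].

These results concern one code and vanishing noise. For a fixed channel and growing length, LP decoding has mainly been analyzed on graphs with large girth [6]–[8] or good expansion [9], [10], where one obtains error bounds and lower bounds on the threshold. Upper bounds on the threshold were given by Vontobel and Koetter [11]. SPC product codes with many dimensions have been studied under other decoders in [12] and [13]. To our knowledge, it has not been asked whether the agreement between LP and ML decoding found in [2] persists at fixed noise. A distance bound alone cannot decide this, because many pseudocodewords of large weight may together dominate the error probability.

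We answer the question in three steps. Throughout, the component lengths $n_1,n_2,\ldots$ are at least 3, every axis-parallel line is used as a check, and ties count as errors.

First, we show that the two smallest Gaussian pseudoweights of minimal pseudocodewords are exactly $2^d$ and $3\cdot2^{d-1}$ when $d\ge2$ (Theorem 4). The spectrum gap, shown in [2] to be positive, is therefore at least half the minimum distance.

Second, suppose that $\ln\ln n_i=o(i)$ and that the log-likelihood ratio (LLR) satisfies $\mathbb Ee^{-s\nu}<\infty$ for all $s>0$. Under a margin condition (Definition 1), we prove that the word error probabilities of both decoders equal
$$
\bigl(1+O(e^{-c2^d})\bigr)\prod_{i=1}^d\binom{n_i}{2}\cdot\Pr[\nu_1+\cdots+\nu_{2^d}\le0]
$$
for some $c>0$, where the $\nu_j$ are independent LLRs (Theorem 8). Thus the first term of the ML union bound is asymptotically exact, even for the LP decoder.

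Third, we locate the channels that have a margin. For a fixed common length $n$, the condition $\mathbb E\nu^+>(n-1)\mathbb E\nu^-$ suffices, and this matches the converse in [11] (Theorem 9). These codes have vanishing rate. For general lengths with $\ln\ln n_i=o(i)$, including families of positive rate, we show that the margin condition holds everywhere below the LP threshold on the binary symmetric channel (BSC) and on the binary-input additive white Gaussian noise (BIAWGN) channel (Theorem 10).

Section II treats the geometry of pseudocodewords. Section III compares the two decoders, Section IV treats the thresholds, and Section V concludes.

## II. Pseudocodewords of SPC Product Codes

### A. Basic Properties

Fix integers $n_1,n_2,\ldots\ge3$ and write $[n]=\{1,\ldots,n\}$. For a finite set $S$ of directions, let $V_S=\prod_{i\in S}[n_i]$. A *line* is obtained by fixing all coordinates but one. The SPC product code on $V_S$ consists of the binary arrays with even weight on every line. Its fundamental cone, the conic hull of the LP decoder's polytope, is [1], [11]
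$$
K_S=\Bigl\{x\in\mathbb R_+^{V_S}:\ x_v\le\sum_{u\in L\setminus\{v\}}x_u\ \text{ for every line }L\text{ and }v\in L\Bigr\}.\tag{1}
$$
Its elements are *pseudocodewords*. The nonzero elements of its extreme rays are called *minimal*. For $S=[d]$ we write $V_d$ and $K_d$, and we put $N_d=|V_d|$.

We use the notation $x(A)=\sum_{v\in A}x_v$ and $t^\pm=\max(\pm t,0)$. The BIAWGN pseudoweight of a nonzero $x\in K_d$ is $w_p(x)=\|x\|_1^2/\|x\|_2^2$. It is convenient to work with
$$
\rho(x)\triangleq 2^d/w_p(x).
$$

A *box* in $V_S$ is a product of two-element sets, one in each direction. The indicator $\mathbf 1_Q$ of a box $Q$ is a codeword.

For $S\subseteq[d]$ and $u\in V_{[d]\setminus S}$, the *fiber* $x_u\in\mathbb R^{V_S}$ is the restriction of $x$ obtained by fixing the coordinates outside $S$ to $u$. Fibers of pseudocodewords lie in $K_S$. When $S=[d-1]$, we call them *layers*.

A *tree* in dimension zero is a point. A tree in dimension $d$ is the union of two $(d-1)$-dimensional trees lying in distinct layers, so it has $2^d$ points. Trees in $V_S$ are defined in the same way, with the directions in increasing order. They play the role of the minimal deviations in [6], [7].

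*Proposition 1:* Let $x\in K_d$ be nonzero.

(a) For $\theta\ge0$, we have $\min(x,\theta)\in K_d$. For $S\subseteq[d]$, the arrays $(\|x_u\|_1)_u$ and $(\|x_u\|_2)_u$ lie in $K_{[d]\setminus S}$.

(b) There is a random tree $\tau$ such that $\Pr[v\in\tau]=2^dx_v/\|x\|_1$ for all $v$.

(c) We have $2^dx_v\le\|x\|_1$ for all $v$, and $\rho(x)\le1$.

*Proof:* The map $t\mapsto\min(t,\theta)$ and both norms are monotone and subadditive on nonnegative arguments. They therefore preserve each inequality in (1), which proves (a).

For (b), let $p_a$ be the fraction of the mass of $x$ in layer $a$. By (a), $p_a\le1/2$. Thus $(2p_a)_a$ belongs to $\{z\in[0,1]^{n_d}:\sum_a z_a=2\}$, whose vertices are the indicators of pairs. Choose a random pair of layers that contains layer $a$ with probability $2p_a$, and apply induction inside both layers.

The first claim of (c) follows from (b). It gives $\|x\|_2^2\le2^{-d}\|x\|_1^2$, which is the second. □

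Part (c) recovers the pseudodistance bound of [2].

### B. Pseudocodewords of Small Pseudoweight

We next show that a pseudocodeword of nearly minimum pseudoweight is concentrated on one box, with constants independent of $d$ and of the $n_i$. The statement is similar in spirit to stability results for edge isoperimetry in the cube [14].

*Theorem 2:* For every nonzero $x\in K_d$, there is a box $Q$ with
$$
x(Q)\ge\frac{3\rho(x)-1}{2}\,\|x\|_1.\tag{2}
$$

*Proof:* We use induction on $d$. The case $d=0$ is trivial. Let $\|x\|_1=1$, and number the layers $x_a$ so that their masses satisfy $1/2\ge p_1\ge p_2\ge\cdots$. Let $q$ be the maximum of $x_a(Q')$ over all layers $a$ and all boxes $Q'\subseteq V_{d-1}$. Put
$$
r=\sum_{a\ge3}p_a,\qquad b=(q-p_3)^+,\qquad G=\sum_ap_a\bigl(\tfrac12-p_a\bigr).
$$
Omitting zero layers, we have $\rho(x)=2\sum_ap_a^2\rho(x_a)$. The induction hypothesis gives $3p_a\rho(x_a)\le p_a+2\min(p_a,q)$. Hence
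$$
\frac{3\rho(x)-1}{2}\le-G+2\sum_ap_a\min(p_a,q)\le2q-G-2br.\tag{3}
$$

Fix a box $Q'$ attaining $q$. Arrange the numbers $x_a(Q')$ in decreasing order as $q=y_1\ge y_2\ge\cdots$. Then $y_j\le p_j$ for all $j$. Some box of $V_d$ has mass $y_1+y_2=2q-t$, where $t=q-y_2$. By (3), it suffices to prove $t\le G+2br$.

Summing (1) over the lines in direction $d$ through $Q'$ gives $t\le\sum_{j\ge3}y_j$. This sum is at most $r$. It is also at most $y_2+r-p_3=q-t+r-p_3$. Therefore
$$
t\le\min\{r,\ (r+b)/2\}.\tag{4}
$$
Since $(\frac12-p_1)+(\frac12-p_2)=r$, we have $G\ge r(\frac12+p_2-p_3)$. Using $p_2\ge p_3$, $p_2\ge\frac12-r$, and $p_3\le r$, we obtain
$$
G\ge\max\{r/2,\ r-2r^2\}.
$$
If $r\ge1/4$, then $G+2br\ge(r+b)/2$. If $r<1/4$, then $G+2br\ge r-2r(r-b)$. This is at least $r$ when $b\ge r$, and at least $(r+b)/2$ when $b<r$. In each case, (4) completes the proof. □

The mass outside a box controls the variation of $x$ inside it.

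*Proposition 3:* If $x\in K_d$, $Q$ is a box, and $v\in Q$, then $|2^dx_v-x(Q)|\le x(Q^c)$.

*Proof:* The upper bound on $2^dx_v$ is Proposition 1(c). We prove the lower bound by induction, the case $d=0$ being trivial. Write $Q=Q'\times\{a,b\}$ and $v=(v',a)$. By (1),
$$
2x_{(v',a)}\ge x_{(v',a)}+x_{(v',b)}-\sum_{c\ne a,b}x_{(v',c)}.
$$
Apply the induction hypothesis in layers $a$ and $b$, and Proposition 1(c) in the other layers. This gives
$$
2^{d-1}\Bigl(x_{(v',a)}+x_{(v',b)}-\sum_{c\ne a,b}x_{(v',c)}\Bigr)\ge x(Q)-x(Q^c),\tag{5}
$$
and the claim follows. □

*Theorem 4:* Every minimal pseudocodeword in $K_d$ is either a multiple of the indicator of a box or has pseudoweight at least $3\cdot2^{d-1}$. The same is true of every nonzero codeword. For $d\ge2$, some minimal pseudocodeword has pseudoweight exactly $3\cdot2^{d-1}$.

*Proof:* Suppose $w_p(x)<3\cdot2^{d-1}$, that is, $\rho(x)>2/3$. Theorem 2 gives a box with $x(Q)>x(Q^c)$.

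Only two kinds of inequalities defining $K_d$ are strict at $\mathbf 1_Q$. The first is $x_v\ge0$ for $v\in Q$. The second is the inequality in (1) for a line that meets $Q$ and a point of that line outside $Q$. Both kinds are strict at $x$, by Proposition 3 and by (5) applied in the direction of the line. Hence $x-\varepsilon\mathbf 1_Q\in K_d$ for small $\varepsilon>0$.

If $x$ is minimal, it is therefore a multiple of $\mathbf 1_Q$. If $x$ is a codeword, its support contains $Q$. Then $x-\mathbf 1_Q$ is a codeword of weight less than $2^d$, so it is zero by Proposition 1(c).

For the last claim, take the product of $\{(a,b)\in[3]^2:a\ne b\}$ with a box in the other directions. This set has $3\cdot2^{d-1}$ points, meets every line in zero or two points, and is connected through lines. Every pseudocodeword supported on it is thus constant on it, so its indicator is minimal. □

### C. Decomposition of an Arbitrary Pseudocodeword

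At fixed noise, we must also handle pseudocodewords that are far from every box. From now on, assume
$$
\ln\ln n_i=o(i).\tag{6}
$$
Then $\ln N_d=2^{o(d)}$, and $s_d\triangleq\lceil2\log_2\ln N_d\rceil=o(d)$.

An $s$-dimensional *subbox* of $V_d$ is a product of $s$ two-element sets and $d-s$ singletons. A *mosaic* is a disjoint union of $2^{d-s_d}$ subboxes of dimension $s_d$. It has $2^d$ points. Since two opposite corners determine a subbox, the number of mosaics is at most
$$
N_d^{\,2\cdot2^{d-s_d}}=e^{o(2^d)}.\tag{7}
$$
We will show that every pseudocodeword is approximately a mixture of mosaics plus an array with small entries. We begin with one fiber.

*Proposition 5:* Let $S$ be the disjoint union of $S'$ and $S''$, with respective sizes $s,s',s''$. Let $f\in K_S$ satisfy $\|f\|_1=2^s$. Define
$$
y=2^{-s/2}\|f\|_2,\qquad y'=2^{-s}\sum_{a\in V_{S''}}2^{s'/2}\|f(\cdot,a)\|_2,
$$
and define $y''$ by exchanging $S'$ and $S''$. Then $\Delta\triangleq y'+y''-2y\ge0$, and there is a box $Q$ such that, for every $t>0$,
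$$
\|f-y\mathbf 1_Q-\min(f,t)\|_1\le2^s\bigl(t+3\Delta+\sqrt{6\Delta}+\Delta/t\bigr).\tag{8}
$$

*Proof:* Put $g(a)=2^{-s'/2}\|f(\cdot,a)\|_2$. Then $g\in K_{S''}$, $\|g\|_1=2^{s''}y'$, and $\rho(g)=(y/y')^2$. Proposition 1(c) gives $y\le y'\le1$, $g\le1$, and $f\le1$. By Theorem 2, some box $Q''\subseteq V_{S''}$ satisfies
$$
g\bigl((Q'')^c\bigr)\le\tfrac32\bigl(1-(y/y')^2\bigr)2^{s''}y'\le3(y'-y)2^{s''}.
$$
Choose $Q'\subseteq V_{S'}$ symmetrically, and let $Q=Q'\times Q''$. From $g^2\le g$ and from the Cauchy–Schwarz inequality, respectively,
$$
\sum_{a\notin Q''}\|f(\cdot,a)\|_2^2\le3(y'-y)2^s,\qquad f\bigl(Q'\times(Q'')^c\bigr)\le3(y'-y)2^s.\tag{9}
$$
The first bound and its symmetric counterpart give $\sum_{v\notin Q}f_v^2\le3\Delta2^s$.

On arrays indexed by $Q$, let $E'$ and $E''$ denote averaging over $Q'$ and over $Q''$. Apply Proposition 3 to $f(b,\cdot)$ for each $b\in Q'$. With the second bound in (9), this gives
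$$
\|f-E''f\|_{\ell_1(Q)}\le3(y'-y)2^s.
$$
The symmetric bound holds for $E'$. Since $E'$ is an $\ell_1$ contraction, the mean $\mu=E'E''f$ satisfies $\sum_{v\in Q}|f_v-\mu|\le3\Delta2^s$. As $|f_v-\mu|\le1$,
$$
0\le y^2-\mu^2=2^{-s}\Bigl(\sum_{v\in Q}(f_v-\mu)^2+\sum_{v\notin Q}f_v^2\Bigr)\le6\Delta.
$$
Hence $0\le y-\mu\le\sqrt{6\Delta}$.

At $v\in Q$, the array in (8) has absolute value at most $|f_v-\mu|+\sqrt{6\Delta}+t$. At $v\notin Q$, it equals $(f_v-t)^+\le f_v^2/(4t)$. Summing over $v$ proves (8). □

*Theorem 6:* Assume (6). Fix an integer $k\ge1$ and numbers $\eta,\theta>0$. For all sufficiently large $d$, every $x\in K_d$ with $\|x\|_1=2^d$ can be written as $x=z+w+\zeta$, where:

(a) $z=\alpha\,\mathbb E\mathbf 1_\Gamma$ for a number $\alpha\in(0,1]$ and a random mosaic $\Gamma$, and $\|z\|_2=\|x\|_2$;

(b) $0\le w\le\min(x,\theta)$, and $w$ satisfies the inequalities in (1) for all lines in directions $1,\ldots,k$;

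(c) $\|\zeta\|_1\le\eta2^d$.

*Proof:* Decreasing $\theta$ only strengthens the claim, so assume $\theta N_k\le\eta/2$. Choose $\varepsilon>0$ with $6\varepsilon+\sqrt{12\varepsilon}+2\varepsilon/\theta\le\eta/2$. For $S\subseteq[d]$, define
$$
F(S)=\sum_{u\in V_{[d]\setminus S}}2^{|S|/2}\|x_u\|_2.
$$
By Proposition 1(c), $0<F(S)\le2^d$.

Start from $S=\{k+1,\ldots,d\}$, and split it into two nearly equal halves $S'$ and $S''$. If either half has $F$-value greater than $F(S)+\varepsilon2^d$, replace $S$ by that half and repeat. There are fewer than $1/\varepsilon$ replacements. For large $d$, we thus end with a set $S$ of size $s\ge s_d$, disjoint from $[k]$, such that
$$
F(S')+F(S'')-2F(S)\le2\varepsilon2^d.\tag{10}
$$

Let $\lambda_u=2^{-s}\|x_u\|_1$. Then $\lambda\in K_{[d]\setminus S}$ has mass $2^{d-s}$, so $\lambda_u\le1$. Let $t_u=\theta\max_{u'}\lambda_{u'}$, where $u'$ ranges over the indices that agree with $u$ outside the first $k$ coordinates. Then
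$$
\theta\lambda_u\le t_u\le\theta,\qquad\sum_ut_u\le\theta N_k2^{d-s}.
$$
Set $w_u=\min(x_u,t_u)$. The truncation level is constant along every line in directions $1,\ldots,k$, so (b) holds.

For $\lambda_u>0$, apply Proposition 5 to $x_u/\lambda_u$ with $t=t_u/\lambda_u\ge\theta$. It gives a box $Q_u$ and a number $\Delta_u$. Set $y_u=2^{-s/2}\|x_u\|_2$ and $z_u=y_u\mathbf 1_{Q_u}$, with $z_u=0$ when $\lambda_u=0$.

The left side of (10) equals $2^s\sum_u\lambda_u\Delta_u$. Thus $\Delta_u$ has mean at most $2\varepsilon$ under the probability weights $2^{s-d}\lambda_u$. Multiplying (8) by $\lambda_u$, summing, and using concavity of the square root, we get
$$
\|x-z-w\|_1\le2^d\bigl(\theta N_k+6\varepsilon+\sqrt{12\varepsilon}+2\varepsilon/\theta\bigr)\le\eta2^d.
$$
This proves (c).

By construction, $\|z\|_2=\|x\|_2$. Put $\alpha=2^{-d}F(S)$. By Proposition 1, $y\in K_{[d]\setminus S}$, and there is a random tree $\tau$ with $\Pr[u\in\tau]=y_u/\alpha$. The set $\Gamma=\bigcup_{u\in\tau}Q_u\times\{u\}$ is a mosaic, because each $Q_u$ splits into subboxes of dimension $s_d$. It satisfies $z=\alpha\,\mathbb E\mathbf 1_\Gamma$, which proves (a). □

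## III. Error Probability at Fixed Noise

### A. Channel Model and Margin

Consider a binary memoryless symmetric channel. As usual [1], we may assume that the all-zero codeword is sent. The LLRs $\nu_v\in(-\infty,+\infty]$ are then independent and identically distributed (i.i.d.). We write $\nu$ for one LLR and $\boldsymbol\nu$ for the array, and we use the convention $0\cdot\infty=0$. We assume
$$
Z\triangleq\mathbb Ee^{-\nu/2}\in(0,1),\qquad\mathbb Ee^{-s\nu}<\infty\quad\text{for all }s>0.\tag{11}
$$
This covers the BIAWGN channel and every finite-output symmetric channel that is neither noiseless nor useless.

Let $P_{\rm LP}$ be the probability that $\langle\boldsymbol\nu,x\rangle\le0$ for some nonzero $x\in K_d$. Let $P_{\rm ML}$ be the corresponding probability for nonzero codewords. Let $P_{\rm gap}$ be the probability that no codeword attains the LP optimum. The number of boxes is $A_d=\prod_{i\le d}\binom{n_i}2$, and we put
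$$
U_d=A_d\Pr[\nu_1+\cdots+\nu_{2^d}\le0].
$$

For a real cost array $\boldsymbol\xi$ on $V_S$, define
$$
m(\boldsymbol\xi)=\min\{\langle\boldsymbol\xi,x\rangle:x\in K_S,\ \|x\|_1=1\}.
$$
This function is concave and nondecreasing. By Proposition 1(c), it is $2^{-|S|/2}$-Lipschitz in the Euclidean norm.

*Definition 1:* The channel has a *margin* for the sequence $(n_i)$ if there are $\delta>0$ and $M_0<\infty$ such that, for the LLR array on $V_d$,
$$
\limsup_{d\to\infty}\Pr\bigl[m(\min(\boldsymbol\nu,M_0))\ge2\delta\bigr]>0.
$$

We use two probabilistic tools. The first is a union bound over trees, as in [6]–[8]. Let
$$
h_k=\sum_{j\ge1}2^{-j}\ln\binom{n_{k+j}}2.
$$
By (6), $h_k$ is finite and $h_k=o(2^k)$. The recursive definition of trees shows that $V_{\{k+1,\ldots,d\}}$ contains at most $\exp(h_k2^{d-k})$ of them. If $\boldsymbol\xi$ has i.i.d. entries on this set, Proposition 1(b) and the Chernoff bound give, for $s>0$ and real $t$,
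$$
\Pr[m(\boldsymbol\xi)\le t]\le\bigl(e^{h_k+st}\,\mathbb Ee^{-s\xi}\bigr)^{2^{d-k}}.\tag{12}
$$

The second is the following standard form of Talagrand's convex distance inequality [15, Th. 4.1.1]. If $X$ has independent coordinates in an interval of length $B$, and $\mathcal G$ is closed and convex, then
$$
\Pr[X\in\mathcal G]\cdot\Pr[\operatorname{dist}_2(X,\mathcal G)\ge t]\le e^{-t^2/(4B^2)}.\tag{13}
$$

### B. Pseudocodewords of Large Pseudoweight

Let $\mathcal B_d$ be the set of cost arrays under which some nonzero $x\in K_d$ with $\rho(x)\le2/3$ has nonpositive cost. Put
$$
\Lambda(s)=-\ln\mathbb Ee^{-s\nu},\qquad\kappa=2\Lambda(1/4)-\Lambda(1/2).
$$
Since $0<Z<1$, the LLR is not constant. Hence $\kappa>0$ by the Cauchy–Schwarz inequality.

*Theorem 7:* Assume (6) and (11), and suppose that the channel has a margin. Then there is $c>0$ such that, for all large $d$,
$$
\Pr[\boldsymbol\nu\in\mathcal B_d]\le Z^{2^d}e^{-c2^d}.
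$$

*Proof:* Take $\delta$ and $M_0$ from Definition 1. We may assume $\delta<2\kappa$. Put $\varepsilon=\delta/36$. We exclude three unlikely events and then apply Theorem 6.

*1) Clipping.* For $M\ge M_0$, let $\bar\nu=\max(-M,\min(\nu,M))$ and $R=(-\nu-M)^+$, so that $\nu\ge\bar\nu-R$. Define $\bar\Lambda$ from $\bar\nu$ as $\Lambda$ is defined from $\nu$. Fix $s>0$ with $2e^{h_0-s\varepsilon}\le Z^2$. By (11) and dominated convergence, we can fix $M$ so large that
$$
\mathbb Ee^{sR}\le2,\qquad\bar\Lambda(\tfrac12)\ge\Lambda(\tfrac12)-\tfrac\varepsilon2,\qquad2\bar\Lambda(\tfrac14)-\bar\Lambda(\tfrac12)\ge\tfrac\delta2.
$$
Apply (12) to $-\mathbf R$ with $k=0$ and $t=-\varepsilon$. Except with probability at most $Z^{2\cdot2^d}$,
$$
\langle\mathbf R,x\rangle\le\varepsilon\|x\|_1\qquad\text{for all }x\in K_d.\tag{14}
$$

*2) Pairs of mosaics.* Let $\Gamma,\Gamma'$ be mosaics, and put $D=|\Gamma\setminus\Gamma'|$. Independence gives
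$$
\mathbb Ee^{-(\bar\nu(\Gamma)+\bar\nu(\Gamma'))/4}
=e^{-(2^d-D)\bar\Lambda(1/2)-2D\bar\Lambda(1/4)}
\le Z^{2^d}e^{\varepsilon2^d/2-\delta D/2}.\tag{15}
$$
Apply Markov's inequality and take a union bound using (7). For large $d$, except with probability at most $Z^{2^d}e^{-\varepsilon2^d/3}$, all pairs of mosaics satisfy
$$
\tfrac12\bigl(\bar\nu(\Gamma)+\bar\nu(\Gamma')\bigr)\ge\delta|\Gamma\setminus\Gamma'|-2\varepsilon2^d.\tag{16}
$$

*3) Bad fibers.* Call a fiber in directions $1,\ldots,k$ *bad* if the restriction of $\bar{\boldsymbol\nu}$ to it has $m<\delta$. Since $\bar\nu\ge\min(\nu,M_0)$, there is $p_0>0$ such that, for infinitely many $k$, this restriction lies in the convex set $\{m\ge2\delta\}$ with probability at least $p_0$. On a bad fiber, it is at distance at least $\delta2^{k/2}$ from that set. For these $k$, (13) shows that a fiber is bad with probability at most $e^{-\beta_k}/p_0$, where $\beta_k=\delta^22^k/(16M^2)$.

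Let $\mathbf b$ be the i.i.d. array of indicators of bad fibers, indexed by $V_{\{k+1,\ldots,d\}}$. Put $\eta=\varepsilon/(M+\delta)$. Since $h_k=o(2^k)$, we can fix one of the above values of $k$ with
$$
e^{h_k-\beta_k\eta}(1+1/p_0)\le1/2.
$$
Apply (12) to $-\mathbf b$ with $s=\beta_k$ and $t=-\eta$. With probability at least $1/2$, the array $\mathbf b$ lies in the convex set
$$
\{\boldsymbol\xi:\langle\boldsymbol\xi,y\rangle\le\eta\|y\|_1\text{ for all }y\in K_{\{k+1,\ldots,d\}}\}.
$$
Put $C=\sqrt{8\ln(1/Z)}$ and apply (13) again. Except with probability at most $2Z^{2\cdot2^d}$,
$$
\langle\mathbf b,y\rangle\le\eta\|y\|_1+C2^{d/2}\|y\|_2\qquad\text{for all }y\in K_{\{k+1,\ldots,d\}}.\tag{17}
$$
Finally, fix $\theta>0$ with $C\sqrt{N_k\theta}\le\eta$.

*4) The cost of a pseudocodeword.* Suppose that (14), (16), and (17) hold and that $d$ is large. Let $x\in K_d$ have $\|x\|_1=2^d$, and write $\rho=\rho(x)$. Decompose $x=z+w+\zeta$ by Theorem 6 with the parameters $k,\eta,\theta$ just chosen.

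We have $\|z\|_2^2=\rho2^d$ and $\|z/\alpha\|_2^2\le2^d$, so $\alpha\ge\sqrt\rho$. Two independent copies of the random mosaic satisfy $\mathbb E|\Gamma\setminus\Gamma'|=(1-\rho/\alpha^2)2^d$. Averaging (16) over them and multiplying by $\alpha$ gives
$$
2^{-d}\langle\bar{\boldsymbol\nu},z\rangle\ge\delta(\alpha-\rho/\alpha)-2\varepsilon\ge\delta(\alpha-\sqrt\rho)-2\varepsilon.\tag{18}
$$

Next, let $y$ be obtained by summing $\min(x,\theta)$ over the first $k$ coordinates. It is a pseudocodeword by Proposition 1(a), and it satisfies $\|y\|_1\le2^d$ and $\|y\|_2^2\le N_k\theta2^d$. By (17), the mass of $w$ on bad fibers is at most $\langle\mathbf b,y\rangle\le2\eta2^d$.

On every other fiber, $w$ lies in $K_k$ and costs at least $\delta$ per unit of mass. Also $\|w\|_1\ge(1-\alpha-\eta)2^d$ and $\langle\bar{\boldsymbol\nu},\zeta\rangle\ge-M\eta2^d$. Therefore
$$
2^{-d}\langle\bar{\boldsymbol\nu},w+\zeta\rangle\ge\delta(1-\alpha)-3(M+\delta)\eta=\delta(1-\alpha)-3\varepsilon.\tag{19}
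$$
Combining (14), (18), and (19), we obtain
$$
2^{-d}\langle\boldsymbol\nu,x\rangle\ge\delta(1-\sqrt\rho)-6\varepsilon=\delta\bigl(\tfrac56-\sqrt\rho\bigr).
$$
This is positive when $\rho\le2/3$. Thus $\boldsymbol\nu\in\mathcal B_d$ can occur only on one of the three excluded events. □

### C. Comparison With ML Decoding

*Theorem 8:* Assume (6) and (11), and suppose that the channel has a margin. Then, for some $c>0$,
$$
\frac{P_{\rm LP}}{U_d}=1+O(e^{-c2^d}),\qquad
\frac{P_{\rm ML}}{U_d}=1+O(e^{-c2^d}),\qquad
\frac{P_{\rm gap}}{U_d}=O(e^{-c2^d}).\tag{20}
$$
Moreover, $U_d=Z^{(1+o(1))2^d}$.

*Proof:* We first estimate $U_d$. Under the tilted law with density $e^{-\nu/2}/Z$, the LLR is symmetric about zero and has finite variance. Let $T$ be a sum of $2^d$ independent LLRs, and let $\mathbb E^*$ denote expectation under the tilted law. Then
$$
\Pr[T\le0]=Z^{2^d}\,\mathbb E^*\bigl[e^{T/2}\mathbf 1_{\{T\le0\}}\bigr].
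$$
By symmetry and Chebyshev's inequality, the last expectation lies between $e^{-O(2^{d/2})}$ and 1. Since $A_d\le N_d^2=e^{o(2^d)}$, the estimate for $U_d$ follows.

Distinct boxes satisfy $|Q\setminus Q'|\ge2^{d-1}$. The computation in (15), applied to $\nu$, shows that both have nonpositive cost with probability at most $Z^{2^d}e^{-\kappa2^{d-1}}$. On the other hand, an LP error forces some minimal pseudocodeword to have nonpositive cost. Bonferroni's inequality and Theorem 4 therefore give
$$
U_d-A_d^2Z^{2^d}e^{-\kappa2^{d-1}}\le P_{\rm ML}\le P_{\rm LP}\le U_d+\Pr[\boldsymbol\nu\in\mathcal B_d].\tag{21}
$$
With Theorem 7, this proves the first two claims in (20).

For the third, let $a$ be a codeword of minimum cost, and suppose that a point $f$ of the LP polytope has smaller cost. Let $\boldsymbol\nu^a$ be $\boldsymbol\nu$ with its signs reversed on the support of $a$. Complementing the coordinates in the support of a codeword preserves the polytope [1]. Hence $|f-a|\in K_d$, and
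$$
\langle\boldsymbol\nu^a,|f-a|\rangle=\langle\boldsymbol\nu,f-a\rangle<0.
$$
So some minimal pseudocodeword has negative cost under $\boldsymbol\nu^a$. It is not a multiple of a box indicator, since adding that box to $a$ modulo 2 would give a cheaper codeword. Thus $\boldsymbol\nu^a\in\mathcal B_d$.

If $a$ is not the indicator of a box, then $\boldsymbol\nu\in\mathcal B_d$. This is immediate when $a=0$. Otherwise it follows from Theorem 4, because $\langle\boldsymbol\nu,a\rangle\le0$.

Now fix a box indicator $a$. An output with $\langle\boldsymbol\nu,a\rangle\le0$ is at least as likely under input $a$ as under input $0$. Under input $a$, the array $\boldsymbol\nu^a$ has the law that $\boldsymbol\nu$ has under input $0$. Hence
$$
\Pr[\langle\boldsymbol\nu,a\rangle\le0,\ \boldsymbol\nu^a\in\mathcal B_d]\le\Pr[\boldsymbol\nu\in\mathcal B_d].
$$
Summing over boxes gives $P_{\rm gap}\le(A_d+1)\Pr[\boldsymbol\nu\in\mathcal B_d]$, and Theorem 7 completes the proof. □

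The third claim in (20) says that, even conditioned on a decoding error, the LP optimum is attained by an ML codeword with probability tending to one.

## IV. Decoding Thresholds

### A. Equal Component Lengths

We now turn to the codes studied in [2], in which all components have the same length.

*Theorem 9:* Fix $n\ge3$, let $n_i=n$ for all $i$, and assume (11). The following hold as $d\to\infty$.

(a) If $\mathbb E\nu^+>(n-1)\mathbb E\nu^-$, then the channel has a margin, and (20) holds.

(b) If $\mathbb E\nu^+<(n-1)\mathbb E\nu^-$, then $P_{\rm LP}\to1$.

(c) In all cases, $P_{\rm ML}/U_d\to1$. In particular, $P_{\rm ML}\to0$.

*Proof:* (a) Choose $M_0$ large and $\delta>0$ small so that $\xi=\min(\nu,M_0)-3\delta$ satisfies
$$
\mu\triangleq\mathbb E\xi^+>0,\qquad\gamma\triangleq(n-1)\mathbb E\xi^-/\mu<1.
$$
We redistribute the costs along lines, in the manner of the dual witnesses and hyperflows of [9], [10]. Only lines in the first $k$ directions are used, where $k$ is chosen below. For such a line $L$ and $v\in L$, put
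$$
t_{v,L}=\xi_v^-\prod_{u\in L\setminus\{v\}}\frac{\xi_u^+}{\mu},\qquad
\xi'_v=\xi_v+\frac1k\sum_{L\ni v}\Bigl(t_{v,L}-\sum_{u\in L\setminus\{v\}}t_{u,L}\Bigr).
$$
For every $x\in K_d$,
$$
\langle\boldsymbol\xi-\boldsymbol\xi',x\rangle=\frac1k\sum_L\sum_{v\in L}t_{v,L}\Bigl(\sum_{u\in L\setminus\{v\}}x_u-x_v\Bigr)\ge0.\tag{22}
$$

Given $\xi_v$, the $k$ summands in $\xi'_v$ are i.i.d. with mean $\xi_v^--\gamma\xi_v^+$. Thus $\xi'_v\to(1-\gamma)\xi_v^+\ge0$ in probability as $k\to\infty$. Furthermore,
$$
-\xi'_v\le\xi_v^-+\frac{(M_0/\mu)^{n-1}}{k}\sum_{L\ni v}\ \sum_{u\in L\setminus\{v\}}\xi_u^-.
$$
By Jensen's inequality and (11), $\mathbb Ee^{-2s\xi'_v}$ is bounded uniformly in $k$ for each $s>0$. Uniform integrability then gives $\limsup_k\mathbb Ee^{-s\xi'_v}\le1$.

Here $h_k=h_0=\ln\binom n2$ for all $k$. Fix $s$ with $2e^{h_0-s\delta}\le1/2$, and then fix $k$ with $\mathbb Ee^{-s\xi'_v}\le2$.

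For each fixed value of the first $k$ coordinates, the entries of $\boldsymbol\xi'$ are i.i.d., because they depend on disjoint sets of LLRs. Apply (12) with $t=-\delta$ to each of these $n^k$ arrays. With probability at least $1-n^k2^{-2^{d-k}}$, all of them have $m>-\delta$, and hence $m(\boldsymbol\xi')\ge-\delta$. By (22), this implies $m(\min(\boldsymbol\nu,M_0))\ge2\delta$. The channel therefore has a margin, and Theorem 8 applies.

(b) This is the bound of [11, Th. 6], whose argument we recall. Put $x_v=n-1$ where $\nu_v<0$, and $x_v=1$ elsewhere. Then $x\in K_d$, and $\langle\boldsymbol\nu,x\rangle/N_d$ converges in probability to $\mathbb E\nu^+-(n-1)\mathbb E\nu^-<0$.

(c) For each $a\in V_d$, a codeword is determined by its restriction to $I_a=\{v:v_i\ne a_i\text{ for all }i\}$. Each point lies in a fraction $R_d=(1-1/n)^d$ of these sets. A codeword of weight $j$ thus has at most $R_dj$ ones in some $I_a$. Consequently there are at most $N_d(N_d+1)^{R_dj}$ such codewords.

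Each has nonpositive cost with probability at most $Z^j$. Since $R_d\ln(N_d+1)\to0$, Theorem 4 gives
$$
P_{\rm ML}\le U_d+N_d\sum_{j\ge3\cdot2^{d-1}}\bigl((N_d+1)^{R_d}Z\bigr)^j=U_d+Z^{(3/2-o(1))2^d}.
$$
Neither the lower bound in (21) nor the estimate for $U_d$ used a margin, so (c) follows. □

*Numerical Example:* On the BSC with crossover probability $p<1/2$, the condition in (a) is $p<1/n$. On the erasure channel, it holds for every erasure probability in $(0,1)$.

For the BIAWGN channel with inputs $\pm1$ and noise variance $\sigma^2$, let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The threshold is the unique solution of
$$
\sigma\varphi(1/\sigma)-\Phi(-1/\sigma)=\frac1{n-2}.
$$
It is approximately $3.6$, $2.3$, and $1.2$ for $n=3$, $4$, and $10$. For every smaller $\sigma$, the LP error probability is asymptotic to $\binom n2^d\Phi(-2^{d/2}/\sigma)$.

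### B. Codes of Positive Rate

The rate $\prod_{i\le d}(1-1/n_i)$ has a positive limit when $\sum_i1/n_i<\infty$. For example, for a fixed integer $j\ge1$, the lengths $n_i=(i+j)^2$ satisfy (6) and give limiting rate $j/(j+1)$. The next theorem applies to such families.

*Theorem 10:* For every sequence $n_i\ge3$ satisfying (6), there are thresholds $p^*\in(0,1/3]$ and $\sigma^*\in(0,\infty)$ with the following properties.

(a) On the BSC, (20) holds for $0<p<p^*$, and $P_{\rm LP}\to1$ for $p^*<p<1/2$.

(b) On the BIAWGN channel, (20) holds for $0<\sigma<\sigma^*$, and $P_{\rm LP}\to1$ for $\sigma>\sigma^*$.

*Proof:* Define each threshold as the supremum of the noise levels at which $\limsup_d(1-P_{\rm LP})>0$. Both are positive, since (12) gives $P_{\rm LP}\le(e^{h_0}Z)^{2^d}$. Every array with entries in $\{1,2\}$ lies in $K_d$, so the argument of Theorem 9(b) gives $p^*\le1/3$ and $\sigma^*<\infty$. Failure above the thresholds holds by definition. By Theorem 8, it remains to establish a margin below them. We do so by exchanging noise for margin, an idea also used in [16].

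(a) Let $p<p^*$, and choose $p'>p$ at which the success probability stays bounded away from zero along a subsequence of $d$. We work along this subsequence. Let $\boldsymbol\ell$ and $\boldsymbol\ell'$ be the LLR arrays at $p$ and $p'$, rescaled to have entries $\pm1$.

By (13) and the Lipschitz property of $m$, we have $\Pr[m(\boldsymbol\ell')\le-t]\to0$ for each $t>0$. Since $|m(\boldsymbol\ell')|\le1$, it follows that $\mathbb Em(\boldsymbol\ell')\ge-o(1)$.

Generate $\boldsymbol\ell'$ from $\boldsymbol\ell$ by changing each $+1$ to $-1$ independently with probability $q=(p'-p)/(1-p)$. Then $\mathbb E[\boldsymbol\ell'\mid\boldsymbol\ell]=(1-q)\boldsymbol\ell-q\mathbf 1$, and concavity gives
$$
\mathbb Em(\boldsymbol\ell')\le(1-q)\,\mathbb Em(\boldsymbol\ell)-q.
$$
Hence $\mathbb Em(\boldsymbol\ell)\ge q-o(1)$. As $m(\boldsymbol\ell)\le1$, we get $\Pr[m(\boldsymbol\ell)\ge q/2]\ge q/2-o(1)$. The LLR is bounded, so this is a margin.

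(b) Here $\boldsymbol\nu=(2/\sigma^2)(\mathbf 1+\sigma\mathbf g)$ for a standard Gaussian array $\mathbf g$, so $m(\boldsymbol\nu)=(2/\sigma^2)(1+\sigma m(\mathbf g))$. If $\sigma<\sigma^*$, there is $\sigma'>\sigma$ with $\limsup_d\Pr[m(\mathbf g)>-1/\sigma']>0$. On this event,
$$
m(\boldsymbol\nu)\ge(2/\sigma^2)(1-\sigma/\sigma')\triangleq3\delta.
$$
Choose $s$ with $2e^{h_0-s\delta}\le1/2$, and then $M_0$ with $\mathbb Ee^{s(\nu-M_0)^+}\le2$. By (12), with probability tending to one, $\langle(\boldsymbol\nu-M_0)^+,x\rangle\le\delta\|x\|_1$ for all $x\in K_d$. When both events occur, $m(\min(\boldsymbol\nu,M_0))\ge2\delta$. □

## V. Conclusion

The agreement between LP and ML decoding of SPC product codes does not require vanishing noise. On the BSC and the BIAWGN channel, for component lengths satisfying (6), the ratio of the two error probabilities tends to one at every noise level below the LP threshold. For a fixed common length $n$ and channels satisfying (11), the boundary is $\mathbb E\nu^+=(n-1)\mathbb E\nu^-$, so these codes attain the bound of [11].

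We have not determined the behavior exactly at the threshold, or the values of the thresholds for positive-rate families. Also, the example attaining $3\cdot2^{d-1}$ in Theorem 4 is a codeword, so the spectrum gap in the sense of [3], which counts only noncodewords, may be larger than $2^{d-1}$.
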